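# Optimal Time and Energy of Model Averaging with Multi-Step Local Training under Arbitrary Reuse Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized federated learning, a client may wait for its neighbors and reuse the models they have just trained. We determine, up to universal constants, what the best such schedule can achieve. We consider all protocols in which a client starts from a convex combination of existing models and takes at least two exact gradient steps of a common size at most $1/L$. Time is the number of consecutive local trainings, and energy is their total number.

Take $K$ clients with $L$-smooth non-convex losses, gradient dissimilarity $\zeta$ and initial gap $\Delta$, and let $\varepsilon$ be below a small constant times $\min\{\zeta,\sqrt{L\Delta}\}$. In the worst case, reaching an $\varepsilon$-stationary point of the average loss takes

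$$\text{time }\ \Theta\Big(\frac{L\Delta\zeta}{\varepsilon^3}\Big)\qquad\text{and energy }\ \Theta\Big(\frac{L\Delta\zeta}{\varepsilon^3}\min\Big\{\sqrt K,\frac{\zeta}{\varepsilon}\Big\}\Big).$$

One schedule attains both bounds. The lower bounds hold even for protocols that know all the losses in advance. The time bound survives pruning and masked aggregation. The energy bound extends to single-step SGD without intermediate averaging, for every example order and all step sizes up to $1/L$. When proximal local training is also allowed, we prove matching bounds for strongly convex losses whose condition number exceeds a universal constant.

**Index Terms:** Decentralized Federated Learning, Model Reuse, Client Drift, Lower Bounds, Model Pruning.

## I. Introduction

Many Federated Learning (FL) methods are built from two operations: averaging models, and training a model on one client's data. FedAvg [2] trains clients in parallel. Sequential FL [9] passes one model from client to client. DA-DPFL, due to Long, Wang, Anagnostopoulos and Bi [1], lies between the two. It orders the clients at random in each round, lets them wait for some earlier neighbors, and prunes their models as training proceeds.

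Long et al. evaluate this design by a weighted sum of time and energy. Their experiments suggest that waiting saves energy at the price of delay. This raises a question about the whole design space. If we may choose who waits for whom, which models are mixed with which weights, and how long each client trains, what is the least possible cost under data heterogeneity?

Existing lower bounds do not settle this. Those for FedAvg or Sequential FL fix the schedule. General oracle bounds also cover methods that correct client drift, so they cannot measure its cost.

We answer the question by bounding which models can be reached at all through averaging and local training. Throughout, gradients are exact, step sizes are at most $1/L$, and the target error is small relative to the heterogeneity.

**Our contributions are:** **(i)** We find the optimal time and energy of model averaging on smooth non-convex losses, when each local training takes at least two equal steps. **(ii)** We show that one intermediate amount of reuse attains both optima, whereas for many clients and high accuracy the fully parallel and fully sequential schedules do not. **(iii)** We find both optima for strongly convex losses with a sufficiently large condition number, allowing proximal local training. **(iv)** We extend the time bounds to adaptive masks, and the energy bounds to SGD under arbitrary example orders.

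## II. Related Work

**Parallel FL:** The non-convex drift term $L\Delta\zeta/\varepsilon^3$ appears in the upper bounds of Koloskova et al. [5]. The closest precedent for our lower bounds is Theorem II of Karimireddy et al. [4]. It treats FedAvg on strongly convex losses, with adaptive step sizes and non-adaptive convex weights. Sharp convex bounds for constant-step FedAvg were developed in [6], [7], [8] and refined under second-order heterogeneity in [18]. Wang [17] studies the worst-case fixed-point bias of a fixed local update. The observation that a change of curvature turns local motion into a bias comes from [6], [7]. Our constructions use it too.

**Sequential FL and shuffling:** Mishchenko et al. [10] give upper bounds for random reshuffling. Lower bounds for constant step sizes appear in [11], [12], and [12] also treats arbitrary permutations. Li and Lyu [9] prove matching convex bounds for Sequential FL with small constant steps and many rounds. They leave open the few-round regime and non-convex lower bounds, for both Sequential FL and reshuffling. Training groups of clients in turn is studied in [14], [15]. Our upper bounds adapt these schedules and the reference-point argument of [10]. The main novelty here is the lower bounds.

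**Decentralized and sparse FL:** DisPFL [16] and DA-DPFL [1] average each coordinate over the clients that hold it. Our masked protocols include this rule. Describing a schedule by its dependency graph follows [21]. Repeating an obstacle $L\Delta/\varepsilon^2$ times is a standard device in non-convex lower bounds [19].

## III. Problem Fundamentals & Preliminaries

There are $K\ge2$ clients with losses $F_k:\mathbb R^d\to\mathbb R$, and $F=\frac1K\sum_kF_k$. As in the convergence theorem of [1], we measure progress on this shared objective. The initial model is $0$, and $\|\cdot\|$ is the Euclidean norm.

A *call* gives an input model $u$ to one client $k$ and returns a trained model.

- A *gradient call* takes $E\ge2$ steps $\omega\leftarrow\omega-\eta\nabla F_k(\omega)$ from $u$, with a common $\eta\in(0,1/L]$. Its duration is $E\eta$.
- A *proximal call*, as in FedProx [3], returns $\arg\min_\omega F_k(\omega)+\|\omega-u\|^2/(2\tau)$. Its duration is $\tau\in(0,\infty]$. We admit these calls only for strongly convex losses.

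Calls are arranged in time slots. The models *available* to a call are $0$ and the outputs of earlier slots. The **time** of a protocol is its number of slots, and its **energy** is its number of calls. Communication and aggregation are free. A round of DA-DPFL occupies as many slots as its longest chain of waiting clients.

We consider three classes of protocols.

- In an **averaging protocol**, every input and the final output $\hat\omega$ are convex combinations of available models.
- In a **masked protocol**, every input and $\hat\omega$ lie in the smallest axis-parallel box containing the available models. All calls are gradient calls. Each call may choose a binary mask, which multiplies its input and its gradients.
- In a **relay protocol**, each call is instead a single gradient step of size at most $1/L$, started from one available model. Only $\hat\omega$ may be a convex combination.

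Clients, weights, masks, step sizes and step counts may change from call to call. They may be random and may depend arbitrarily on all the losses.

Masked protocols cover count-normalized averaging, coordinatewise medians, pruning and regrowth from zero. They therefore cover DA-DPFL with the above local training and initialization, for every topology, waiting threshold and pruning policy. Relay protocols cover SGD on a finite sum under every example order.

## IV. The Grid Reuse Framework

### A. Overview

The optimal schedule draws a random order of clients, as DA-DPFL does, and cuts it into groups. Members of a group train in parallel, and each group reuses the average of the preceding group.

### B. Learning Scheduling Policy

> **Algorithm 1:** $\mathrm{Epoch}(P,n,h)$, started from $\omega$
> 1. Draw $P$ distinct clients uniformly, in random order.
> 2. Cut them into $n$ consecutive groups whose sizes $b_1,\dots,b_n$ differ by at most one. Set $u_0=\omega$.
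> 3. For $t=1,\dots,n$, each client in group $t$ trains from $u_{t-1}$ for duration $hb_t$. Let $u_t$ be the average of their outputs.
> 4. Return $u_n$.

An epoch takes time $n$ and energy $P$. If one member of each group forms and forwards the average, it uses $O(1)$ model transfers per call. We assume that these links are available.

## V. Theoretical Analysis

**Assumption 1 (Smoothness).** Every $\nabla F_k$ is $L$-Lipschitz.

**Assumption 2 (Bounded dissimilarity).** For all $\omega$, $\frac1K\sum_k\|\nabla F_k(\omega)-\nabla F(\omega)\|^2\le\zeta^2$.

**Assumption 3 (Bounded gap).** $F(0)-\inf F\le\Delta$.

**Assumption 4 (Strong convexity).** Every $F_k$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

Let $r=\zeta/\varepsilon$. Below, $c$ and $C$ are positive universal constants, which we do not optimize.

**Theorem 1 (Non-convex losses).** *Consider Assumptions 1–3 and gradient calls. Let $r\ge C$ and $L\Delta/\varepsilon^2\ge C$, and put*

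$$D_1=\frac{L\Delta}{\varepsilon^2}\,r,\qquad N_1=D_1\min\{r,\sqrt K\}.$$

*(a) There is an instance of dimension $3$ on which every averaging protocol of time at most $cD_1$ has $\|\nabla F(\hat\omega)\|\ge2\varepsilon$. There is an instance of dimension at most $K+1$ on which the same holds for every averaging protocol of energy at most $cN_1$.*

*(b) For any $E\ge2$, repeated epochs of Algorithm 1 achieve $\mathbb E\|\nabla F(\hat\omega)\|^2\le\varepsilon^2$ on every instance, within time $CD_1$ and energy $CN_1$.*

*Proof.* See Appendix B.

**Theorem 2 (Strongly convex losses).** *Consider Assumptions 1, 2 and 4, with gradient and proximal calls allowed. Let $r\ge C$ and $\kappa\ge C$, and put*

$$D_2=r\min\{r,\sqrt\kappa\},\qquad N_2=r\min\{r,\sqrt{\kappa K}\}.$$

*(a) There is an instance of dimension $3$ on which every averaging protocol of time at most $cD_2$ has $\mu\|\hat\omega-\omega^*\|\ge2\varepsilon$, where $\omega^*$ minimizes $F$. There is an instance of dimension at most $K+1$ on which the same holds for energy at most $cN_2$.*

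*(b) One initial call followed by epochs of Algorithm 1, all with proximal calls, achieves $\mu^2\mathbb E\|\hat\omega-\omega^*\|^2\le\varepsilon^2$ on every instance, within time $CD_2$ and energy $CN_2$.*

*Proof.* See Appendix C.

**Theorem 3 (Masks and example orders).** *Under the respective hypotheses of Theorems 1 and 2, their time lower bounds also hold for masked protocols, and their energy lower bounds also hold for relay protocols.*

*Proof.* See Appendix D.

*Remark 1.* For $r\ge\sqrt K$, random reshuffling finds an $\varepsilon$-stationary point in $O(\sqrt K\,D_1)$ steps [10]. For $r\le\sqrt K$, ordinary SGD does so in $O(rD_1)$ steps [20]. By Theorem 3, no example order and no schedule of steps up to $1/L$ improves on these bounds in the worst case. In particular, the gains of designed orders [13] cannot be free of the dimension.

*Remark 2.* The restrictions on the protocol class matter. Averaging single gradient steps is gradient descent, which takes time $O(L\Delta/\varepsilon^2)$. So requiring a second local step costs a factor $\zeta/\varepsilon$, under every schedule. Server extrapolation, momentum and control variates also lie outside the class. When $r^2\le\kappa$, however, Theorem 2(a) holds for arbitrary sequences of local steps up to $1/L$, including single steps (Appendix C).

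*Remark 3.* In the hard instances, a progress coordinate $y$ must cross *gates*. It can advance through a gate only while a second block $x$ is near zero, and each client pushes $x$ in its own direction. Keeping $x$ small requires frequent changes of client, which costs time. It also requires continually revisiting most directions, which costs energy. The proof shows that storing and recombining old models avoids neither cost.

## VI. Parallelism and Delay

For non-convex losses and $r\ge\sqrt K$, Theorem 1 gives the following worst-case costs of averaging protocols.

| Schedule | Time | Energy |
|---|---|---|
| All $K$ clients in every slot | $\Omega(D_1)$ | $\Omega(KD_1)$ |
| One client per slot | $\Omega(\sqrt K D_1)$ | $\Omega(\sqrt K D_1)$ |
| $\lceil\sqrt K\rceil$ groups per round | $\Theta(D_1)$ | $\Theta(\sqrt K D_1)$ |

In the last row, every client trains exactly once per round. This schedule minimizes the cost $(1-\theta)\,\text{time}+\theta\,\text{energy}$ up to a constant, for all $\theta\in[0,1]$ at once. Reuse thus saves a factor $\sqrt K$ in energy over full parallelism. It cannot improve the order of the time already achieved by FedAvg.

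## VII. Conclusions

We determined the worst-case time and energy of model averaging with multi-step local training, over all reuse schedules. The results concern a shared objective and count local trainings rather than arithmetic operations. The upper bounds use exact gradients. We do not claim the energy bounds for masked protocols, and additional smoothness of the losses may permit faster rates.

## Appendix

### A. Auxiliary Lemmas and Proofs

**Clients.** Fix $2\le m\le K$ and split the clients into $m$ classes whose sizes differ by at most one. Let $\pi_j$ be the fraction of clients in class $j$, so that $\pi_j\le\min\{2/m,2/3\}$. For a client $k$ in class $j$, put

$$g_k=\zeta(e_j-\pi)\in\mathbb R^m,\qquad F_k(x,y)=f(x,y)-\langle g_k,x\rangle,$$

where $(x,y)\in\mathbb R^m\times\mathbb R$. The model is $\omega=(x-x^0,y-y^0)$, with $x^0=0$ unless stated otherwise.

The $g_k$ have mean zero and mean squared norm $\zeta^2(1-\|\pi\|^2)$. Hence $F=f$ and Assumption 2 holds. Also $\|g_k\|_1\le2\zeta$ and $\|g_k\|_\infty\le\zeta$.

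A *batch* is a sequence of at most $m'=\max\{1,\lfloor m/3\rfloor\}$ calls. Note that $m'\ge m/5$. Let $s\in\{0,1\}^m$ indicate the classes called in a batch. Then $\langle s,\pi\rangle\le2/3$, so

$$\langle s,g_k\rangle\ge\zeta/3\quad\text{for every client }k\text{ of the batch.}\tag{1}$$

**Gates.** We call an $L$-smooth $f$ *gated*, with parameters $\Lambda,a,\rho,W>0$ and $\Gamma\in\mathbb N$, if the following hold.

- **(G1)** $\nabla_xf(x,y)=\sigma(x,y)\,x$ for a scalar $\sigma$ with $\Lambda\le\sigma\le2\Lambda\le L$.
- **(G2)** There are $\Gamma$ disjoint closed intervals of length $W$ in $[y^0,\infty)$, the gates, such that for $y$ in a gate
$$-\partial_yf(x,y)\le\nu(x):=\begin{cases}a,&\|x\|<\rho,\\-1400a,&\|x\|\ge\rho.\end{cases}$$
- **(G3)** $12\Lambda\sqrt m\,\rho\le\zeta$ and $W\ge2000a/\Lambda$.

The *core* of a gate is its middle half. Put

$$\beta=6a/\zeta,\qquad\delta=50\beta\sqrt m\,\rho.$$

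By (G3), $\delta\le25a/\Lambda\le W/80$.

**Steps.** A *step* $(x,y)\mapsto(x^+,y^+)$ is either one gradient step of size $\eta$ or, for convex $f$, a proximal call of finite duration $\eta$. Infinite durations follow by a limit, since all invariant sets below are closed.

Let $\hat x=x$ for a gradient step and $\hat x=x^+$ for a proximal step. Then

$$x^+=x+\eta(g_k-\sigma\hat x).\tag{2}$$

The step is *quiet* if $\|\hat x\|<\rho$ and *loud* otherwise.

A gradient step satisfies $\|x^+\|_1\le(1-\eta\Lambda)\|x\|_1+2\eta\zeta$. A proximal step satisfies $(1+\eta\Lambda)\|x^+\|_1\le\|x\|_1+2\eta\zeta$. So steps and convex combinations preserve the ball $\|x\|_1\le2\zeta/\Lambda$, and we work inside it. There, (2) gives

$$\|x^+-x\|_1\le6\zeta\eta.\tag{3}$$

**Lemma 1.** *Let $U$ be a function with $|U|\le456a/\Lambda$ on the ball, and let $\ell$ lie within $37a/L$ of a core. Define the excess of a step by*

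$$X=\eta\,\nu(\hat x)+U(x^+)-U(x).$$

*Suppose $y+U(x)\le\ell$. A gradient step gives $y^++U(x^+)\le\ell+X$. A proximal step with $X\le0$ gives $y^++U(x^+)\le\ell$.*

*Proof.* Since $456a/\Lambda+37a/L\le W/4$, both $\ell-U(x)$ and $\ell-U(x^+)$ lie in the gate.

For a gradient step, $t\mapsto t-\eta\partial_yf(x,t)$ is nondecreasing because $\eta\le1/L$. Comparing $t=y$ with $t=\ell-U(x)$ gives $y^+\le\ell-U(x)+\eta\nu(x)$.

For a proximal step, $t\mapsto t+\eta\partial_yf(x^+,t)$ is strictly increasing and maps $y^+$ to $y$. It maps $\ell-U(x^+)$ to at least

$$\ell-U(x^+)-\eta\nu(x^+)=\ell-U(x)-X\ge y.$$

Hence $y^+\le\ell-U(x^+)$. ∎

Let $\chi=0$ for averaging protocols and $\chi=1$ for relay protocols. Define

$$\Phi=y+\beta\|x\|_1-37\chi\beta(\|x\|-\rho)_+.$$

**Lemma 2.** *Let $[\ell,\ell+\delta]$ lie in a core, and let $\mathcal P$ be a set of models in the ball with $\Phi\le\ell$. Run a batch of an averaging or relay protocol, forming its inputs from $\mathcal P$ and from earlier outputs of the batch. Then every output has $\Phi\le\ell+\delta$.*

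*Proof.* With $s$ as in (1), define

$$H=y-\beta\langle s,x\rangle-37\chi\beta(\|x\|-\rho)_+.$$

Then

$$H\le\Phi\le H+2\beta\|x\|_1.\tag{4}$$

The set $\mathcal S=\{H\le\ell,\ \Phi\le\ell+\delta\}$ contains $\mathcal P$. It is convex when $\chi=0$, and no averaging occurs when $\chi=1$. So it suffices to show that each call of the batch maps $\mathcal S$ into itself.

Both $H$ and $\Phi$ have the form $y+U(x)$, where $U(0)=0$ and $U$ is $(1+37\chi)\beta$-Lipschitz for $\|\cdot\|_1$. Thus $|U|\le456a/\Lambda$ and Lemma 1 applies. By (3), a step changes $U$ by at most $36(1+37\chi)a\eta\le1368a\eta$. Every loud step therefore has $X\le0$, for both functions.

*The bound on $H$.* In a quiet step, (1) and (G3) give

$$\langle s,g_k-\sigma\hat x\rangle\ge\zeta/3-2\Lambda\sqrt m\rho\ge\zeta/6.$$

So $\beta\langle s,x\rangle$ increases by at least $a\eta$. If $\chi=1$, the last term of $H$ starts at zero and cannot increase. Hence $X\le0$, and every step preserves $H\le\ell$.

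*The bound on $\Phi$, for proximal and short steps.* Call a gradient step *short* if $\eta\le12\rho/\zeta$, and *long* otherwise. After a quiet proximal step or a quiet short step,

$$\|x^+\|_1\le\sqrt m\rho+24\rho\le25\sqrt m\rho.\tag{5}$$

By (4), $\Phi\le\ell+\delta$ after such a step. Loud steps preserve this bound too.

*Long steps, $\chi=1$.* After a quiet long step, $\|x^+\|-\rho\ge\eta\zeta/3-2\rho\ge\eta\zeta/6$. Therefore

$$X\le a\eta+36a\eta-37\beta\eta\zeta/6=0.$$

*Long steps, $\chi=0$.* Let $j$ be the class of the client. If $x_j>-\rho$, then $x_j^+\ge-\rho+\eta\zeta/3>\rho$. So after a quiet step all remaining steps of the call are loud, and the call has at most one quiet step.

That step has $X\le37a\eta$, while every loud step has $X\le-37a\eta$. Because $E\ge2$, the quiet step has a loud neighbor of the same size. Applying Lemma 1 twice shows that this pair preserves $\Phi\le\ell+\delta$, in either order. The intermediate level $\ell+\delta\pm37a\eta$ is admissible in that lemma. All other steps are loud. ∎

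**Lemma 3.** *Let $m=2$ and $x^0=(\rho,\rho)$, and let $[\ell,\ell+\delta]$ lie in a core. In a masked protocol, a call whose input has $y\le\ell$ has an output with $y\le\ell+\delta$.*

*Proof.* The box $\|x\|_\infty\le\zeta/\Lambda$ contains $x^0$, lies in the ball, and is preserved by all operations of a masked protocol.

If $y$ is masked, it equals $y^0\le\ell$. Suppose that $y$ is not masked. If a coordinate of $x$ is masked, it equals $\rho$, so every step is loud. The gradient case of Lemma 1 uses only the update of $y$, and with $U=0$ it shows that $y\le\ell$ is preserved.

Now suppose that nothing is masked. For long steps, the pairing argument above with $U=0$ preserves $y\le\ell$.

For short steps, $y\le\ell$ holds up to the start of the first quiet step, if there is one. At that point $H\le\ell+\beta\sqrt m\rho$, where $H$ is formed for this one call with $\chi=0$. This bound persists, as in Lemma 2. By (5), after the last quiet step we have $y\le\ell+26\beta\sqrt m\rho\le\ell+\delta$. The remaining steps are loud and preserve this. ∎

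**Proposition 1.** *Let $f$ be gated, and put*

$$n_0=\Gamma\Big\lfloor\frac W{2\delta}\Big\rfloor\ge\frac{\Gamma W\zeta}{1200\,a\rho\sqrt m}.$$

*The $y$-coordinate of the output is at most the right end of the last gate in each of these cases:*

1. *an averaging protocol of time at most $n_0$;*
2. *an averaging or relay protocol of energy at most $n_0m/5$;*
3. *a masked protocol of time at most $n_0$, when $m=2$ and $x^0=(\rho,\rho)$.*

*Proof.* For case 2, list the calls in slot order and cut them into at most $n_0$ batches. Initially $\Phi=y^0$, which is below the first core.

Suppose $\Phi$ is at most the left end of a core for all models produced so far. By Lemma 2, it stays at most the right end of that core for the next $\lfloor W/(2\delta)\rfloor$ batches. It is then still below the next core. After $n_0$ batches, $\Phi$ is thus at most the right end of the last core. Finally $y\le\Phi+W/4$, and an upper bound on $y$ passes to convex combinations.

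For case 1, apply Lemma 2 to each call separately, with $\mathcal P$ the models available to it. The same induction then runs over slots. For case 3, use Lemma 3 and track $y$ itself. Passing to the enclosing box does not increase the maximum of $y$. ∎

### B. Proof for Theorem 1

**Lower bounds.** Put

$$\Lambda=L/2,\qquad a=2\varepsilon,\qquad\rho=140100\,a/\Lambda,\qquad\Gamma=\Big\lfloor\frac{\Delta}{4\pi\rho a}\Big\rfloor,\qquad Y=2\pi\rho\Gamma,\qquad y^0=0,$$

where in this proof $\pi$ is the usual constant. Let $\psi(t)$ equal $0$ for $t\le1/2$, $\cos^2(\pi t)$ on $[1/2,1]$, and $1$ for $t\ge1$. Define

$$f(x,y)=\frac\Lambda2\|x\|^2-ay+\frac\Lambda2(y-Y)_+^2+\frac{\Lambda\rho^2}{50}\,\psi\Big(\frac{\|x\|}\rho\Big)\Big(1-\cos\frac y\rho\Big).$$

*Smoothness.* The function $\psi$ is $C^1$, with $0\le\psi'\le\pi$ and $|\psi''|\le20$ piecewise. The $xx$, $xy$ and $yy$ Hessian blocks of the last term have norms at most $40\Lambda/50$, $\pi\Lambda/50$ and $\Lambda/50$. So that term is $\Lambda$-smooth. The other terms together are also $\Lambda$-smooth, and $f$ is $L$-smooth. Moreover $\Lambda\le\sigma\le\Lambda(1+4\pi/50)$, which gives (G1).

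*Gates.* Take the intervals $\rho\,[2\pi i+\pi/6,\ 2\pi i+5\pi/6]$ for $0\le i<\Gamma$. They have length $W=2\pi\rho/3\ge2000a/\Lambda$. On them $\sin(y/\rho)\ge1/2$, so

$$-\partial_yf\le a-1401a\,\psi(\|x\|/\rho).$$

This gives (G2). The first condition of (G3) reads $m\le c_1r^2$ for a universal $c_1>0$.

*Gap.* We have $\inf f\ge-aY-a^2/(2\Lambda)$ and $aY\le\Delta/2$. For either choice of $x^0$, $f(x^0,0)\le\Lambda\rho^2$. Since $\Lambda\rho^2+a^2/(2\Lambda)=O(\varepsilon^2/L)$, Assumption 3 holds when $L\Delta/\varepsilon^2\ge C$. In that range, $\Gamma=\Omega(L\Delta/\varepsilon^2)$.

*No stationary point with $y\le Y$.* If $\|x\|\le\rho/2$, then $\partial_yf=-a$. Otherwise $\|\nabla_xf\|\ge\Lambda\rho/2\ge a$. In both cases $\|\nabla F\|\ge2\varepsilon$.

Proposition 1 now applies with $n_0=\Omega(D_1/\sqrt m)$. Taking $m=2$ gives the time bound. Taking $m=\min\{K,\lfloor c_1r^2\rfloor\}$ gives $n_0m/5=\Omega(N_1)$, the energy bound. Both choices are admissible when $r\ge C$.

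**Upper bound.** Repeat $\mathrm{Epoch}(P,n,h)$ with

$$n=\min\{\lceil\sqrt K\rceil,\lceil6r\rceil\},\qquad P=\min\{K,n^2\},\qquad\tau=\frac1{21Lr},\qquad h=\frac\tau n.$$

Put $\gamma=hP$. Since $n\le7r$ and $\lceil\sqrt K\rceil^2\le2K$, we have $n\tau/2\le\gamma\le1/(3L)$. Also $b_t\le n$, so every call has duration at most $\tau$ and its step size is admissible.

Condition on the start $\omega$ of an epoch and write $\bar g=\nabla F(\omega)$. Let $V$ be the largest root-mean-square distance from $\omega$ of a local iterate, over all positions in the order and all local steps.

The displacement of an iterate is minus a combination of earlier gradients, with nonnegative coefficients of total at most $\gamma$. Split each gradient into three parts: $\bar g$, the deviation $\nabla F_k(\omega)-\bar g$, and a remainder of root-mean-square size at most $LV$.

A sum of $i$ deviations sampled without replacement has second moment at most $i\zeta^2$. So the deviations of earlier groups contribute at most $h\sqrt P\zeta\le\tau\zeta$. The client's own deviation contributes at most $\tau\zeta$. Minkowski's inequality gives

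$$V\le\gamma\|\bar g\|+2\tau\zeta+\gamma LV,\qquad\text{hence}\qquad LV\le\tfrac12\|\bar g\|+\tfrac\varepsilon7.$$

The epoch returns $\omega^+=\omega-\gamma(\bar g+z)$, where $z$ is the average of the deviations and remainders. The average deviation is zero if $P=K$. Otherwise $n=\lceil6r\rceil$, and its root-mean-square size is at most $\zeta/n\le\varepsilon/6$. Thus

$$\mathbb E\|z\|^2\le\big(\tfrac12\|\bar g\|+\tfrac\varepsilon3\big)^2\le\tfrac12\|\bar g\|^2+\tfrac29\varepsilon^2.$$

By smoothness and $\gamma\le1/L$,

$$\mathbb EF(\omega^+)\le F(\omega)-\tfrac\gamma2\|\bar g\|^2+\tfrac\gamma2\mathbb E\|z\|^2\le F(\omega)-\tfrac\gamma4\|\bar g\|^2+\tfrac\gamma9\varepsilon^2.$$

Run $S=\lceil8\Delta/(\gamma\varepsilon^2)\rceil$ epochs and output the start of a uniformly chosen one. Summing gives

$$\mathbb E\|\nabla F(\hat\omega)\|^2\le\frac{4\Delta}{\gamma S}+\frac49\varepsilon^2\le\varepsilon^2.$$

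The time is $nS\le336D_1+7r=O(D_1)$. The energy is at most $n$ times the time, which is $O(N_1)$. ∎

### C. Proof for Theorem 2

**Lower bounds.** Take $4000\le\lambda\le\kappa/2$, and put $\Lambda=\lambda\mu$, $B=2\varepsilon/\mu$ and $y^0=-2B$. With the convex cone $\mathcal C=\{(x,y):\|x\|\le-y/\sqrt\lambda\}$, define

$$f(x,y)=\frac\Lambda2\|x\|^2+\frac\mu2y^2+\frac\Lambda2\operatorname{dist}^2\big((x,y),\mathcal C\big).$$

This function is $\mu$-strongly convex, $2\Lambda$-smooth, and minimized at $(0,0)$. Projection onto $\mathcal C$ multiplies $x$ by a scalar in $[0,1]$, which gives (G1).

For $y\le0$, the squared distance equals $(\|x\|+y/\sqrt\lambda)_+^2/(1+1/\lambda)$. On $[-2B,-B]$ we therefore have

$$-\partial_yf\le2\mu B-\frac\mu2\big(\sqrt\lambda\,\|x\|-2B\big)_+.$$

So this interval is a gate, with

$$\Gamma=1,\qquad W=B,\qquad a=2\mu B,\qquad\rho=5606B/\sqrt\lambda.$$

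Condition (G3) holds when $\lambda m\le c_2r^2$, for a universal $c_2\in(0,1)$. Proposition 1 applies with $n_0=\Omega(r\sqrt{\lambda/m})$. Its conclusion $y\le-B$ implies $\mu\|\hat\omega-\omega^*\|\ge2\varepsilon$.

For time, take $m=2$. For energy, take $m=\min\{K,\lfloor c_2r^2/4000\rfloor\}$. In both cases let $\lambda=\min\{\kappa/2,\ c_2r^2/m\}$. These choices are admissible for $r,\kappa\ge C$. The first gives $n_0=\Omega(D_2)$. The second gives $\lambda m=\Omega(\min\{\kappa K,r^2\})$, so $n_0m/5=\Omega(N_2)$.

If $r^2\le\kappa$, then $\lambda\le r^2$ gives $12\rho/\zeta\ge1/(\mu r^2)\ge1/L$. Every gradient step is then short. The proof of Lemma 2 uses neither $E\ge2$ nor equal step sizes in that case, as claimed in Remark 2.

**Upper bound.** Let $p_k=\nabla F_k(\omega^*)$. These vectors have mean zero and mean squared norm at most $\zeta^2$.

We first show that a proximal call $u\mapsto v$ of duration $\tau\le1/\mu$ satisfies, for every vector $e$,

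$$\Big(1+\frac{\mu\tau}2\Big)\|v-\omega^*-e\|^2\le\|u-\omega^*-e-\tau p_k\|^2+2\min\{L\tau,1\}\|e\|^2.\tag{6}$$

Put $z=v-\omega^*-e$ and $q=\nabla F_k(v)-p_k$. The first term on the right equals

$$\|z+\tau q\|^2=\|z\|^2+2\tau\langle q,v-\omega^*\rangle-2\tau\langle q,e\rangle+\tau^2\|q\|^2.$$

Strong monotonicity and cocoercivity give $2\langle q,v-\omega^*\rangle\ge\mu\|v-\omega^*\|^2+\|q\|^2/L$. Completing the square gives

$$(\tau/L+\tau^2)\|q\|^2-2\tau\langle q,e\rangle\ge-\min\{L\tau,1\}\|e\|^2.$$

Finally, $\|v-\omega^*\|^2\ge\frac12\|z\|^2-\|e\|^2$ and $\mu\tau\le\min\{L\tau,1\}$. This proves (6).

*Sampled epochs.* Consider $\mathrm{Epoch}(b,1,\tau/b)$, and let $\bar p$ be the group mean of the $p_k$. Apply (6) with $e=-\tau(p_k-\bar p)$ and average over the group, using convexity on the left. Since $\mathbb E\bar p=0$ and $\mathbb E\|\bar p\|^2\le\zeta^2/b$, the mean squared distance $Z$ to $\omega^*$ obeys

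$$Z^+-\phi\le\frac{Z-\phi}{1+\mu\tau/2},\qquad\phi=\frac{2\tau\zeta^2}{\mu b}+4\zeta^2\min\Big\{\kappa\tau^2,\frac\tau\mu\Big\}.\tag{7}$$

*Full epochs.* Consider $\mathrm{Epoch}(K,n,\tau/n)$ with $n=\lceil\sqrt K\rceil$. The durations $\tau_t=\tau b_t/n$ lie in $[\tau/3,\tau]$. Let $d_t$ be $-\tau/n$ times the sum of the $p_k$ over the first $t$ groups. Then $d_0=d_n=0$ and $\mathbb E\|d_t\|^2\le\tau^2\zeta^2$.

In group $t$, apply (6) with $e=d_{t-1}-\tau_tp_k$. These vectors have group mean $d_t$ and second moment at most $4\tau^2\zeta^2$. So $Z_t=\mathbb E\|u_t-\omega^*-d_t\|^2$ obeys

$$Z_t-\phi\le\frac{Z_{t-1}-\phi}{1+\mu\tau_t/2},\qquad\phi=16\kappa\tau^2\zeta^2.\tag{8}$$

At the two ends of an epoch, $Z_t$ is the mean squared distance to $\omega^*$.

*Phases.* We now measure squared distances in units of $\zeta^2/\mu^2$. Start with one call of infinite duration at a uniformly chosen client. By strong convexity, its mean squared error is at most $1$.

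Then run phases $j=1,\dots,J$ with $\tau=2^{-j}/\mu$, where $J$ is least with $2^J\ge12D_2$.

- If $r\le\sqrt{\kappa K}$, use sampled epochs with $b=\lceil r^2/D_2\rceil\le\lceil\sqrt K\rceil$. Put $\phi_j=2/(b2^j)+4\min\{\kappa4^{-j},2^{-j}\}$.
- If $r>\sqrt{\kappa K}$, let $b=\lceil\sqrt K\rceil$. Use sampled epochs while $2^j\le b$, and full epochs afterwards. Put $\phi_j=16\kappa4^{-j}$.

In both cases $\phi_j$ bounds the relevant $\phi$ in (7) or (8). Moreover $\phi_0\ge1$, $\phi_{j-1}\le4\phi_j$ and $2\phi_J\le r^{-2}$.

Run whole epochs in phase $j$ until the product of the contraction factors is at most $1/8$. This takes $O(2^j)$ slots, because full epochs are used only when $n<2^j$. By induction, the error after phase $j$ is at most $\phi_j+2\phi_{j-1}/8\le2\phi_j$.

The final error is at most $r^{-2}$ in these units, that is, $\varepsilon^2/\mu^2$. The time is $O(2^J)=O(D_2)$, and the energy is $O(bD_2)=O(N_2)$. ∎

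### D. Proof for Theorem 3

Use the gated functions of Appendices B and C. For masked protocols, take $m=2$ and $x^0=(\rho,\rho)$, and apply case 3 of Proposition 1. Assumption 3 was checked for this starting point in Appendix B. For relay protocols, take the parameters used for the energy bounds and apply case 2. ∎
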